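# AdaLoss beyond one trained layer: A sharp stepsize threshold at depth two

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaLoss adjusts the stepsize of gradient descent using the accumulated loss. Wu, Xie, Du and Ward showed that it is robust to its hyper-parameters in linear regression and in wide two-layer networks with a frozen output layer. We determine how far this robustness extends when every layer of a linear network is trained. At depth two there is a sharp threshold, $\eta\|X\|_2=2$, for every data matrix $X$. Below it, AdaLoss is stable from every initialization. It also reaches the minimum loss from almost every initialization, provided the width is at least the rank of the data plus the number of outputs. At and above the threshold, the expected loss under Gaussian initialization grows at least like $2^t$, even when the initial stepsize is arbitrarily small. At depth three or more, no hyper-parameters are safe: the loss grows doubly exponentially from almost every sufficiently large initialization. In contrast, AdaGrad-Norm is stable at every depth for all hyper-parameters.

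## 1 Introduction

The stepsize of gradient descent has to be matched to the curvature of the objective. In a neural network that curvature is unknown and changes with the weights. Adaptive methods respond by starting with a guess and lowering it according to what they observe. AdaGrad-Norm [15] observes gradient norms. AdaLoss, introduced by Wu, Xie, Du and Ward [16], observes only the loss. For a least squares objective $L(\theta)=\frac12\|R(\theta)\|^2$, both methods take the step

$$\theta_{t+1}=\theta_t-\frac{\eta}{b_{t+1}}\nabla L(\theta_t),$$

with

$$\textbf{(AdaGrad-Norm)}\ \ b_{t+1}^2=b_t^2+\|\nabla L(\theta_t)\|^2,\qquad \textbf{(AdaLoss)}\ \ b_{t+1}^2=b_t^2+\|R(\theta_t)\|^2 .$$

In [16], AdaLoss is shown to converge for any $\eta$ and $b_0$ in linear regression (Corollary 3.1 there) and in sufficiently wide two-layer ReLU networks (Theorem 4.2 there). Both settings train a single layer. This is what gives the inequality $\|\nabla L\|^2\le CL$ on which the method is based. With two trained layers, the constant $C$ grows with the weights. An unstable step then raises both the curvature and $b_t$, and it is unclear which grows faster. We therefore ask:

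<p align="center"><i>For which depths and which values of η does AdaLoss remain robust when all layers are trained?</i></p>

**Contributions.** We answer this question for full-batch training of linear networks on arbitrary data.

First, at depth two we construct an exponentially divergent trajectory whenever $\eta\|X\|_2\ge2$. Enough trajectories follow it to make the expected loss under Gaussian initialization grow exponentially (Theorem 3.2). For one sample and $\eta\|X\|_2\ge 3$, almost every large initialization diverges (Theorem 3.3). These examples carry over to ReLU networks with paired initialization (Corollary 3.1).

Second, we prove that the constant $2$ is exact. If $\eta\|X\|_2<2$, AdaLoss is stable for all labels, all $b_0$ and all initial weights, however large or unbalanced (Theorem 3.1).

Third, from depth three on, AdaLoss can diverge for every $\eta$ and $b_0$ (Theorem 4.1), while AdaGrad-Norm never does (Theorem 4.2). The two methods have nearly the same guarantees in [16], but they separate as soon as a second layer is trained.

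**Related Work.** Two lines of work are closest to this one.

*Adaptive Gradient Methods.* Robustness of AdaGrad-Norm under global smoothness is established in [15, 17]. Under $(L_0,L_1)$-smoothness, Wang et al. [13] prove convergence for small $\eta L_1$ and construct a function on which a large value causes divergence. Our threshold has a different cause, since AdaGrad-Norm has no threshold on our objectives. Alimisis et al. [2] analyze a loss-dependent stepsize when the Hessian is bounded by an affine function of the loss, and verify this bound for balanced linear networks. The bound fails without balancedness, because minimizers can be arbitrarily sharp.

*Global Convergence for Linear Networks.* Guarantees such as [11, 18] restrict the stepsize in terms of the initial weights. Large constant stepsizes are studied in [9, 14]. Liang and Montúfar [10] find the exact critical constant stepsize for the one-sample model, and it too depends on the initialization. We use the scalar recursions of these papers and the approximate conservation of the imbalance between layers [4, 6]. To our knowledge, no sharp threshold independent of the initialization was known for an adaptive stepsize on these networks.

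**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. A prime marks a quantity after one step. *Gaussian initialization* means $\theta_0\sim\mathcal N(0,\tau^2\mathrm{Id})$ for any fixed $\tau>0$. The positive constants $c,C$ may change from line to line. They may depend on the data, architecture and hyper-parameters, but not on $t$ or $\theta_0$.

## 2 AdaLoss Stepsize

Let $X\in\mathbb R^{n\times d}$ be nonzero and let $Y\in\mathbb R^{n\times k}$. A linear network of depth $D$ has weights $\theta=(W_1,\dots,W_D)$, and

$$P(\theta)=XW_1\cdots W_D,\qquad R=P-Y,\qquad L=\tfrac12\|R\|^2 .$$

The update above is the full-batch AdaLoss of [16] with loss offset zero. The additional weight $\alpha$ in [16] only rescales $\eta$ and $b_0$.

Two scalings organize the results. First, replacing $(X,Y,b_0,\eta)$ by $(X/\sigma,Y/\sigma,b_0/\sigma,\eta\sigma)$ leaves the AdaLoss iterates unchanged. In the proofs we therefore take $\|X\|_2=1$.

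Second, multiplying $\theta$ by $\tau$ and $(Y,b)$ by $\tau^D$ multiplies the AdaLoss step by $\tau^{D-1}$. Relative to large weights, the step is negligible when $D=1$ and dominant when $D\ge3$. When $D=2$ the dynamics is scale invariant, so stability can depend on the numerical value of $\eta\|X\|_2$.

## 3 AdaLoss in Two-Layer Networks

Write $\theta=(V,U)$ and $P=XVU^\top$, where $V\in\mathbb R^{d\times m}$, $U\in\mathbb R^{k\times m}$ and $m$ is the width. Let $N=\frac12\|\theta\|^2$.

**Theorem 3.1 (Convergence for $\eta\|X\|_2<2$).** *Suppose $\eta\|X\|_2<2$. For all $Y$ and all $b_0>0$, AdaLoss satisfies the following.*

**(a)** *For every width and every $\theta_0$, the iterates are bounded and $\nabla L(\theta_t)\to0$. Moreover, $\sup_tL(\theta_t)$ is bounded by a polynomial in $\|\theta_0\|$.*

**(b)** *If $m\ge\operatorname{rank}(X)+k$, then $L(\theta_t)\to\min L$ for almost every $\theta_0$. Under Gaussian initialization, $\mathbb E L(\theta_t)\to\min L$.*

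No constant stepsize $\gamma$ has property (a). On $\frac12(uv)^2$, it diverges from $u=v$ whenever $\gamma u^2>2$. The next theorem shows that the range of $\eta$ in Theorem 3.1 cannot be enlarged for any data matrix.

**Theorem 3.2 (Divergence for $\eta\|X\|_2\ge2$).** *Suppose $\eta\|X\|_2\ge2$ and $m\ge2$. Let $g\ge2$ be the larger root of $g^2=\eta^2\|X\|_2^2(g-1)$. There is a constant $C=C(X,\eta,m,k)$ such that, for all $Y$ and all $b_0>C\|Y\|$, AdaLoss satisfies the following.*

**(a)** *For some $\theta_0$, we have $L(\theta_t)=\Theta(g^{2t})$.*

**(b)** *Under Gaussian initialization, $\mathbb E L(\theta_t)\ge c\,(g^2/2)^t\ge c\,2^t$ for all $t$.*

Large $b_0$ means a small initial stepsize, which is the favorable case in [16]. Here no increase of $b_0$ prevents the failure.

The simplest instance can be checked by hand. Take

$$L=\tfrac12\langle u,v\rangle^2,\qquad \eta=2,\qquad b_0=1,\qquad u_0=(\sqrt3,0),\qquad v_0=(1,\sqrt2).$$

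The first step gives $b_1=2$, $u_1=(0,-\sqrt6)$ and $v_1=(-2,\sqrt2)$. The second gives $b_2=4$ and $(u_2,v_2)=-2(u_0,v_0)$. By scale invariance, $L(\theta_t)=\frac32\cdot4^t$.

This model also explains the constant. Put $\Delta=\sqrt{N^2-\langle u,v\rangle^2}$ and $q=|\langle u,v\rangle|/b'$. One step multiplies $\Delta/b$ by $|1-\eta^2q^2|\sqrt{1-q^2}$. For $\eta=2$ and $q=\sin\varphi$, this factor is $|\cos3\varphi|$. The main work in Theorem 3.1 is to show that matrices, correlated data and nonzero labels do not lower the threshold. That is the content of the following lemma.

**Lemma 3.1 (The Accumulator Outgrows the Weights).** *Suppose $\eta\|X\|_2<2$. There is $a\ge1$ such that for every $\epsilon>0$ there is $C_\epsilon$ with*

$$N_t\le\epsilon b_t+C_\epsilon(1+N_0)^a\qquad\text{for all }t\text{ and all }\theta_0 .$$

The bound in Theorem 3.2(b) comes from rare initializations. For a somewhat larger $\eta$, divergence can be typical, for any $b_0$.

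**Theorem 3.3 (Typical Divergence).** *Let $L=\frac12(\langle u,v\rangle-y)^2$ with $u,v\in\mathbb R^m$, and let $\eta\ge3$. There is $C=C(\eta)$ such that, for all $m,y,b_0$ and almost every $\theta_0$ with $N_0\ge2b_0+C|y|$, AdaLoss has $\|\theta_t\|\to\infty$ and $\limsup_t L(\theta_t)=\infty$.*

The networks in [16] carry a factor $1/\sqrt m$, which amounts to replacing $X$ by $X/\sqrt m$. The stability condition then becomes an exact width requirement:

$$m>\eta^2\|X\|_2^2/4 .$$

For example, take the predictor $\langle u,v\rangle/\sqrt m$ with $m\ge 2$, standard Gaussian weights, and fixed $y$ and $b_0$. If $\eta<2\sqrt m$, the loss tends to zero almost surely. If $\eta=3\sqrt m$, AdaLoss diverges with probability $1-e^{-\Omega(m)}$, because $N_0$ concentrates at $m$ and Theorem 3.3 needs only $N_0\ge\sqrt m(2b_0+C|y|)$.

The results also apply to ReLU networks with the paired initialization of Balduzzi et al. [3].

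**Corollary 3.1 (ReLU Networks).** *Let $\sigma$ be the ReLU, with $\sigma'(0)=1/2$. Train both layers of $\sum_{j=1}^{2m}a_j\sigma(\langle w_j,x\rangle)$ on the samples $\pm(x_i,y_i)$, starting from $(a_{j+m},w_{j+m})=-(a_j,w_j)$. Under AdaLoss with parameters $(\sqrt2\eta,\sqrt2b_0)$, the first $m$ neurons follow AdaLoss with parameters $(\eta,b_0)$ on the linear network with samples $(x_i,y_i)$. Hence Theorems 3.1–3.3 apply to them.*

*Proof.* Since $\sigma(z)-\sigma(-z)=z$, a paired network is linear and has residuals $\pm r_i$. Since also $\sigma'(z)+\sigma'(-z)=1$, its gradients in $w_j$ and $a_j$ are $a_j\sum_ir_ix_i$ and $\sum_ir_i\langle w_j,x_i\rangle$. These preserve the pairing and equal the gradients of the linear network. The squared residual norm is doubled. ∎

## 4 AdaLoss in Deep Networks

The results of this section hold for all data and all hidden widths.

**Theorem 4.1 (AdaLoss Divergence for Every $\eta$).** *Let $D\ge3$ and $\nu=D-1+\frac1{D-1}$. For all $\eta,b_0>0$ there is $C$ such that*

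$$\|R(\theta_0)\|\ge C(1+\|\theta_0\|)^\nu\quad\Longrightarrow\quad\|R(\theta_t)\|\ge2^{(D-1)^t}\ \text{ for all }t.$$

*For almost every $\theta$, the condition holds at $\theta_0=\tau\theta$ for all large $\tau$. Under Gaussian initialization its probability is positive for every $\tau$, and tends to one as $\tau\to\infty$.*

**Theorem 4.2 (AdaGrad-Norm Stability for Every $\eta$).** *Let $D\ge2$. For all $\eta,b_0>0$ and every $\theta_0$, AdaGrad-Norm satisfies*

$$\sup_t\|\theta_t\|^2\le C(1+\|\theta_0\|^2)\qquad\text{and}\qquad\sum_t\|\nabla L(\theta_t)\|^2<\infty .$$

In particular, the expected loss of AdaGrad-Norm stays bounded on every linear network where we have shown AdaLoss to diverge.

## Broader Impact

Replacing the gradient norm by the loss saves computation, but it gives up protection against growing weights. At depth two, an upper bound on $\|X\|_2$ is enough to restore that protection. At greater depth, the initialization must be controlled as well.

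These results do not contradict [16], where one layer is trained. They also leave some questions open. Theorem 3.1 gives no convergence rate. We have not determined the typical behavior for $2\le\eta\|X\|_2<3$, or the threshold for ReLU networks with independently initialized neurons.

# Appendix

- Appendix A: Proofs of Lemma 3.1 and Theorem 3.1
- Appendix B: Proofs of Theorems 3.2 and 3.3
- Appendix C: Proofs of Theorems 4.1 and 4.2
- Appendix D: Technical lemmas and cited results

## A Two-Layer Networks: Convergence

Take $\|X\|_2=1$ and $\eta<2$. The component of the first layer in $\ker X$ never changes and enters no update, so we may assume $X$ is injective. Write

$$r=\|R\|,\quad \rho=\|P\|,\quad y=\|Y\|,\quad G=X^\top R,\quad \gamma=\frac\eta{b'},\quad q=\frac r{b'},\quad s=\gamma r=\eta q .$$

Then $s<\eta$ and $1-q^2=(b/b')^2$. One step is $V'=V-\gamma GU$, $U'=U-\gamma G^\top V$. Define

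$$\Delta=\sqrt{N^2-\rho^2},\qquad I=\tfrac12\|U^\top U-V^\top V\|_*,\qquad h=\|VU^\top\|_* .$$

We have $\rho\le h\le N$. By injectivity, $h\le\kappa\rho$ for a constant $\kappa$. Lemma D.2(a) therefore gives

$$N-\kappa\rho\le I\le\Delta. \tag{1}$$

### A.1 One step

**Lemma A.1.** *There is $C_0$, depending only on $\eta$, such that*

$$\Delta'^2\le\frac{\Delta^2}{1-s^2/4}+C_0\,sNy, \tag{2}$$

$$N'\le N+s^2\Delta-(2-\eta)s\rho+4sy. \tag{3}$$

*Moreover, $\frac12\|\cdot\|^2$ is at most $9N$ on the segment from $\theta$ to $\theta'$.*

*Proof.* The cases $r=0$ and $\theta=0$ are trivial. Otherwise let $E=R/r$ and $H=X^\top E$. The operator $\mathcal A(V,U)=(HU,H^\top V)$ is symmetric with norm at most one, and $\theta'=(\mathrm{Id}-s\mathcal A)\theta$. This proves the last assertion.

Let $\mu_j=\frac12\langle\theta,\mathcal A^j\theta\rangle$, so that $|\mu_j|\le N$. Direct calculation gives

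$$\mu_0=N,\qquad\mu_1=\langle E,P\rangle,\qquad\mu_3=\langle EH^\top H,P\rangle,$$

$$\nu_0:=N'=\mu_0-2s\mu_1+s^2\mu_2,\qquad\nu_1:=\langle E,P'\rangle=\mu_1-2s\mu_2+s^2\mu_3 .$$

Since $P=rE+Y$, we have $\mu_1\ge r-y\ge\rho-2y$. Together with $\mu_2\le N\le\Delta+\rho$ and $s\le\eta$, this proves (3).

For (2), note that $\mu_1^2\le\mu_0\mu_2$ by Cauchy–Schwarz, and that

$$-y\le\mu_1-\mu_3\le\mu_0-\mu_2 .$$

The left inequality holds because $\mu_1-\mu_3=\langle E(\mathrm{Id}-H^\top H),\,rE+Y\rangle$ and $0\preceq H^\top H\preceq\mathrm{Id}$. The right one holds because $(\mathrm{Id}-\mathcal A)(\mathrm{Id}-\mathcal A^2)\succeq0$.

Define $\tilde\mu$ by keeping $\mu_0,\mu_2$ and setting

$$\tilde\mu_1=\max\{\mu_1,0\},\qquad \tilde\mu_3=\tilde\mu_1-\max\{\mu_1-\mu_3,0\}.$$

Its entries have size at most $2N$ and differ from those of $\mu$ by at most $2y$. It satisfies the hypotheses of Lemma D.1. The expression

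$$F(\mu)=\nu_0^2-\nu_1^2-\frac{\mu_0^2-\mu_1^2}{1-s^2/4}$$

is a quadratic form in $\mu$ whose coefficients are $O(s)$, uniformly for $s\le\eta$. Lemma D.1 gives $F(\tilde\mu)\le0$, so $F(\mu)\le CsNy$.

Let $P_\perp$ and $P'_\perp$ be the components of $P$ and $P'$ orthogonal to $E$. Then $\|P_\perp\|\le\min\{y,N\}$. Expanding $V'U'^\top$ gives $\|P'-P\|\le(2s+s^2)N\le4sN$. Hence $\|P'_\perp\|^2\ge\|P_\perp\|^2-8sNy$, and

$$\Delta'^2=\nu_0^2-\nu_1^2-\|P'_\perp\|^2\le\frac{\Delta^2+\|P_\perp\|^2}{1-s^2/4}-\|P_\perp\|^2+CsNy .$$

Since $\|P_\perp\|^2\le Ny$, this proves (2). ∎

### A.2 Proof of Lemma 3.1

The label terms in (2) and (3) are of first order in $s$, so they could accumulate over many small steps. The imbalance $I$ has no first-order term, but we control its increments only for small steps. We use a potential that combines the two estimates.

Fix $\beta\in(\eta^2/4,1)$ and choose $\lambda\in(0,1)$ with $400\lambda/\beta\le(1-\lambda)(\beta-\eta^2/4)$. Put

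$$\phi=\sqrt{(1-\lambda)\Delta^2+\lambda N^2},\qquad\omega=(b'/b)^\beta\ge1 .$$

Note that $\max\{\Delta,\sqrt\lambda N\}\le\phi\le N$.

Multiply the bound on $N'-N$ in (3) by $N+N'\in[N,10N]$. Using $10s^2N\Delta\le q^2(\beta N^2+400\Delta^2/\beta)$, we get

$$N'^2\le(1+\beta q^2)N^2+\frac{400}\beta q^2\Delta^2-(2-\eta)sN\rho+40sNy .$$

We also have

$$\frac1{1-s^2/4}+\Big(\beta-\frac{\eta^2}4\Big)q^2\le\frac1{1-\beta q^2},\qquad 1+\beta q^2\le\frac1{1-\beta q^2}\le(1-q^2)^{-\beta}=\omega^2 .$$

Combining these with (2) gives constants $c_1,C_1>0$ such that

$$\phi'^2\le\omega^2\phi^2+sN(C_1y-c_1\rho). \tag{4}$$

Let $K=C_1y(1+\kappa/c_1)$ and define

$$\Psi=\max\{\phi,\ I+K\}.$$

We bound the two entries of $\Psi'$ separately.

**The first entry.** If $c_1\rho\ge C_1y$, then (4) gives $\phi'\le\omega\phi$. Otherwise (4) and $s<2$ give $\phi'\le\omega(N+C_1y)$, which is at most $\omega(I+K)$ by (1). In both cases $\phi'\le\omega\Psi$.

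**The second entry.** Fix $\delta\in(0,1/4]$. If $q>\delta$, then

$$I'+K\le\phi'+K\le\omega\Psi+Kq^2/\delta^2 .$$

If $q\le\delta$, then $s\le1/2$ and $\rho\le\delta b'+y$, so Lemma D.2(b) gives

$$I'+K\le\Psi+4\kappa q^2(\delta b'+y).$$

Since $q^2\le2(b'-b)/b'$, every step satisfies

$$\Psi'\le\omega\Psi+\Big(8\kappa\delta+\frac{C_\delta}{b'}\Big)(b'-b).$$

Divide by $b'^\beta$, sum over the steps, and bound the sums by integrals:

$$\frac{\Psi_t}{b_t^\beta}\le\frac{\Psi_0+C_\delta/\beta}{b_0^\beta}+\frac{8\kappa\delta}{1-\beta}\,b_t^{1-\beta}.$$

As $\Psi_0\le N_0+K$, it follows that

$$\sqrt\lambda N_t\le\frac{8\kappa\delta}{1-\beta}b_t+C_\delta(1+N_0)b_t^\beta .$$

Taking $\delta$ small and applying Young's inequality proves the lemma with $a=1/(1-\beta)$. ∎

### A.3 Proof of Theorem 3.1

**Part (a).** The Hessian of $L$ has norm at most $2N+r\le3N+y$. On the segment from $\theta_t$ to $\theta_{t+1}$, its norm is therefore at most $27N_t+y$. Apply Lemma 3.1 with $\epsilon=1/(54\eta)$. There is $\bar b=C(1+N_0)^a\ge b_0$ such that $b_{t+1}\ge\bar b$ implies $\gamma_t(27N_t+y)\le1$, and hence

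$$L(\theta_{t+1})\le L(\theta_t)-\frac{\gamma_t}2\|\nabla L(\theta_t)\|^2. \tag{5}$$

Let $T\le\infty$ be the first index with $b_{T+1}\ge\bar b$. For $t<T$ we have $r_t\le\bar b$. If $T$ is finite, then $b_T\le\bar b$, so $r_T\le N_T+y\le C\bar b$. After time $T$ the loss does not increase. This proves the polynomial bound.

If $b_t$ is bounded, then $\sum_t r_t^2<\infty$, and the iterates are bounded by Lemma 3.1. Both the loss and the gradient tend to zero.

If $b_t\to\infty$, then (5) gives $\sum_t\gamma_t\|\nabla L(\theta_t)\|^2<\infty$. By (9) below, $I'\le I+\frac12\gamma^2\|\nabla L\|^2$, so $I_t$ is bounded. By (1), so is $N_t$. Fact D.3 now gives $\theta_t\to\theta_\infty$. Since the residuals are bounded, $b_t=O(\sqrt t)$ and $\sum_t\gamma_t=\infty$. Therefore $\nabla L(\theta_\infty)=0$.

**Part (b).** Write

$$Z=\begin{pmatrix}V\\U\end{pmatrix},\qquad S=-\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad Z_{t+1}=(\mathrm{Id}+\gamma_tS_t)Z_t .$$

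The function $\theta_0\mapsto\det(\mathrm{Id}+\gamma_tS_t)$ is real analytic. It equals one when $V_0U_0^\top$ is a least squares solution, so it vanishes only on a null set. Since $m\ge d+k$, for almost every $\theta_0$ all the matrices $Z_t$ have full row rank. Fix such a $\theta_0$. By part (a), only the case $b_t\to\infty$ needs attention.

Suppose $G_\infty\ne0$. The spectrum of $S_\infty$ is symmetric about zero. Let $\sigma_1>\sigma_2$ be its two largest distinct eigenvalues, and let $\Pi$ project onto the top eigenspace. Fix $0<\epsilon<\frac14\min\{\sigma_1,\sigma_1-\sigma_2\}$. There is $t_0$ such that $\|S_t-S_\infty\|_2\le\epsilon$ and $\gamma_t\sigma_1\le1$ for all $t\ge t_0$.

For such $t$, if $\|z-\Pi z\|\le\|\Pi z\|$, then $z'=(\mathrm{Id}+\gamma_tS_t)z$ satisfies

$$\|\Pi z'\|\ge(1+\gamma_t(\sigma_1-2\epsilon))\|\Pi z\|,\qquad\|z'-\Pi z'\|\le(1+\gamma_t(\sigma_2+2\epsilon))\|\Pi z\| .$$

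So this cone is invariant. Because $\sum_t\gamma_t=\infty$, its nonzero vectors grow without bound. By full row rank, some vector $Z_{t_0}\xi$ is a top eigenvector. Then $Z_t\xi$ is unbounded, which contradicts (a).

Hence $X^\top R_\infty=0$, and $\theta_\infty$ is a global minimizer. Convergence in expectation follows from the polynomial bound and dominated convergence. ∎

## B Two-Layer Networks: Divergence

### B.1 Proof of Theorem 3.2

We represent a divergent trajectory as a fixed point of a rescaled map. Near this point the loss grows by a factor of about $g^2\ge4$ per step. We show that the point has only one expanding direction, with multiplier at most $7/4$ in absolute value.

**The rescaled map.** Normalize and rotate the data so that $X^\top X=\operatorname{diag}(\bar\lambda_j)$ with $1=\bar\lambda_1\ge\bar\lambda_j\ge0$. In the variables $z=(\vartheta,\Upsilon)=(\theta/\sqrt b,\,Y/b)$, one step of AdaLoss is the smooth map

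$$\mathcal T(z)=\Big(\Gamma^{-1/2}\big(\vartheta-\tfrac\eta\Gamma\nabla L_\Upsilon(\vartheta)\big),\ \Upsilon/\Gamma\Big),\qquad\Gamma(z)=\frac{b'}b=\sqrt{1+\|P(\vartheta)-\Upsilon\|^2}.$$

Here $L_\Upsilon$ is the loss with labels $\Upsilon$.

Let $O$ act on row vectors in $\mathbb R^m$ by $e_2O=e_1$ and $e_1O=-e_2$, fixing the other basis vectors. The map $\mathcal S(V,U,\Upsilon)=(-VO,UO,-\Upsilon)$ commutes with $\mathcal T$ and preserves $\Gamma$. Thus, with $\mathcal F=\mathcal S\circ\mathcal T$ and $z_t=\mathcal F^t(z_0)$,

$$L(\theta_T)=\tfrac12b_0^2\,\big(\Gamma(z_T)^2-1\big)\prod_{t<T}\Gamma(z_t)^2. \tag{6}$$

**The fixed point.** Denote the rows of the two layers of $\vartheta$ by $v_j$ and $u_i$. Consider the invariant subspace where $\Upsilon=0$ and only $u_1,v_1$ are nonzero. Put

$$p_\pm=\tfrac12(u_1\pm v_1),\qquad f=\|p_+\|^2-\|p_-\|^2,\qquad\Gamma=\sqrt{1+f^2},\qquad s=\eta f/\Gamma .$$

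On this subspace, $\mathcal F$ acts by

$$(p_+,p_-)\mapsto\Gamma^{-1/2}\big((1+s)\,p_-O,\ (1-s)\,p_+O\big). \tag{7}$$

Let $f_*=\sqrt{g^2-1}$ and $s_*=\sqrt{g+1}$. The equation for $g$ gives $s_*=\eta f_*/g$. Since $s_*^2-1=g$, the point $z_*$ defined by

$$p_+=\sqrt{(s_*+1)f_*/2}\;e_1,\qquad p_-=\sqrt{(s_*-1)f_*/2}\;e_2$$

is fixed. At this point $\Gamma=g$ and $\frac\eta g\|u_1\|^2=\frac\eta g\|v_1\|^2=g+1$.

**The spectrum.** The derivative of $\mathcal F$ at $z_*$ is block triangular, and its label block is $-\mathrm{Id}/g$. For $\Upsilon=0$ the loss is $\frac12\sum_{i,j}\bar\lambda_j\langle u_i,v_j\rangle^2$. So the weight block splits into one block for $(u_1,v_1)$ and one for each other row.

For $j\ge2$, the block of $v_j$ is

$$v_j\mapsto-g^{-1/2}\big(v_j-\tfrac\eta g\bar\lambda_j\langle v_j,u_1\rangle u_1\big)O .$$

On the plane spanned by $e_1,e_2$, it has trace zero and determinant $(1-\bar\lambda_j(g+1))/g\in[-1,1/g]$. On the orthogonal complement it is $-g^{-1/2}\mathrm{Id}$. All its eigenvalues therefore have modulus at most one. The same calculation, with $\bar\lambda_j$ replaced by $1$, applies to $u_i$ for $i\ge2$.

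Near $z_*$, the map (7) moves the directions of $p_\pm$ by an isometry that does not depend on their lengths. This contributes eigenvalues of modulus one. For the lengths, use the coordinates $\xi=\log(\|p_+\|\|p_-\|)$ and $\zeta=s_*\log(\|p_+\|/\|p_-\|)$. They evolve by

$$\xi\mapsto\xi+\log\frac{s^2-1}\Gamma,\qquad\zeta\mapsto-\zeta+s_*\log\frac{s+1}{s-1}.$$

At $z_*$ we have

$$d\log f=d\xi+d\zeta,\qquad d\log\Gamma=(1-g^{-2})\,d\log f,\qquad d\log s=g^{-2}\,d\log f .$$

The Jacobian is thus

$$\begin{pmatrix}1+\alpha_1&\alpha_1\\-\alpha_2&-1-\alpha_2\end{pmatrix},\qquad\alpha_1=\frac{3g+2}{g^3}-1\le0,\qquad\alpha_2=\frac{2g+2}{g^3}.$$

For $g\ge2$, its characteristic polynomial $\pi$ satisfies

$$\pi(1)=-2\alpha_1\ge0,\qquad\pi(-1)=-2\alpha_2<0,\qquad\pi(-\tfrac74)=\frac{21}{16}-\frac{13g+16}{4g^3}\ge0 .$$

We conclude that $D\mathcal F(z_*)$ has exactly one eigenvalue outside the closed unit disk, counted with multiplicity. It equals $-\Lambda$, where $1<\Lambda\le7/4$.

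**Part (a).** The generalized eigenvectors with eigenvalues of modulus at least one lie in $\{\Upsilon=0\}$. So the stable subspace projects onto the whole label space. By Fact D.4 and the implicit function theorem, the stable manifold contains a point $z_0$ with any prescribed small label component $Y/b_0$. This point can be chosen to tend to $z_*$ as $Y/b_0\to0$. Its orbit converges exponentially to $z_*$, so (6) gives $L(\theta_T)=\Theta(g^{2T})$.

**Part (b).** We bound from below the volume of initializations that follow this orbit for $T$ steps, in the spirit of the volume lemma of [5]. Let $M=m(d+k)$, and fix $\epsilon>0$ with

$$1+3\epsilon<\Lambda,\qquad\frac{(g-\epsilon)^2}{(\Lambda+\epsilon)(1+2\epsilon)^M}\ge\frac{g^2}2 .$$

Write displacements as $(x,w)$, where $x\in\mathbb R$ is the coordinate along the expanding eigenvector and $w$ lies in the complementary spectral subspace. Choose a norm $|w|$ in which the derivative on that subspace has norm at most $1+\epsilon$. On the whole space use the norm $\max\{|x|,|w|\}$.

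Choose $\delta$ so that, on the closed ball of radius $3\delta$ about $z_*$, the nonlinear remainder of $\mathcal F$ is $\epsilon$-Lipschitz and $\Gamma\ge g-\epsilon$. If the constant $C$ in the theorem is large, the orbit $z_t$ from part (a) stays within $\delta$ of $z_*$.

Fix $T$ and put $\delta_t=\delta(1+2\epsilon)^{t-T}$. Fix $w$ with zero label component and $|w|\le\delta_0$. Regard

$$(x_t,w_t)=\mathcal F^t\big(z_0+(x,w)\big)-z_t$$

as a function of $x$. We claim that there are compact intervals $J_0\supset\dots\supset J_T$ such that $|w_t|\le\delta_t$ on $J_t$, and $x_t$ maps $J_t$ onto $[-\delta_t,\delta_t]$.

Take $J_0=[-\delta_0,\delta_0]$. On $J_t$ we have

$$|w_{t+1}|\le(1+2\epsilon)\delta_t=\delta_{t+1},\qquad|x_{t+1}+\Lambda x_t|\le\epsilon\delta_t .$$

Since $\Lambda-\epsilon>1+2\epsilon$, the range of $x_{t+1}$ on $J_t$ contains $[-\delta_{t+1},\delta_{t+1}]$. By continuity, some subinterval maps onto exactly this interval. This proves the claim.

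Pick a point of $J_T$. The map $\mathcal F$ is $(\Lambda+\epsilon)$-Lipschitz on the ball. So every $x$ within $\delta(\Lambda+\epsilon)^{-T}$ of that point gives an orbit that stays in the ball through time $T$. None of these displacements changes the labels. Integrating over $w$, the corresponding initial weights have volume at least

$$c\,(\Lambda+\epsilon)^{-T}(1+2\epsilon)^{-MT}.$$

They lie in a fixed compact set, on which the Gaussian density is bounded below. By (6), each of them has $L(\theta_T)\ge c(g-\epsilon)^{2T}$. Multiplying the two bounds gives $\mathbb EL(\theta_T)\ge c(g^2/2)^T$. ∎

### B.2 Proof of Theorem 3.3

In this proof, $f=\langle u,v\rangle$, $r=f-y$ and $s=\gamma r$ carry signs. Let $\Delta=\sqrt{N^2-f^2}$ and $z=r^2/b'^2=s^2/\eta^2$. One step gives

$$N'=(1+s^2)N-2sf,\qquad f'=(1+s^2)f-2sN,\qquad\Delta'=|1-s^2|\Delta .$$

Put $M=\sqrt{\Delta^2+r^2}$, so that $|M-N|\le|y|$. Let $K=8\eta^2(\eta+3)^2$. We show that the region

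$$M\ge2b,\qquad M\ge K|y| \tag{8}$$

is invariant. It contains the initial state if $C=K+1$.

**Comparison with zero labels.** Define $\hat M=(1+s^2)M-2sr$ and $\hat r=(1+s^2)r-2sM$. Then

$$\hat M^2=\Delta'^2+\hat r^2,\qquad|r'-\hat r|\le(\eta+2)|s||y| .$$

In the region (8) we have $b'^2\le\frac54M^2$, so $|r|=|s|b'/\eta\le\frac38|s|M$. It follows that

$$\hat M\ge(1+s^2/4)M\ge(1+z/4)M,\qquad|\hat r|\le(\eta+3)|s|M .$$

Therefore

$$M'^2\ge\hat M^2-2(\eta+3)^2s^2M|y|\ge(1-z/4)\hat M^2\ge\frac{\hat M^2}{(1+z/4)^2}.$$

In particular, $M'\ge M$.

**Growth relative to $b$.** To obtain $M'\ge2b'$, it now suffices to show that $\hat M/b'\ge2+z/2$. We have

$$\frac{\hat M}{b'}=\frac M{b'}(1+\eta^2z)-2\eta z,\qquad\frac M{b'}\ge\max\{2\sqrt{1-z},\ \sqrt z\}.$$

For $z\ge4/5$, this gives $\hat M/b'\ge\sqrt z(\eta\sqrt z-1)^2>5/2$. For $z\le4/5$, it gives the lower bound $2\sqrt{1-z}(1+\eta^2z)-2\eta z$. This function is concave, equals $2$ at $z=0$, and exceeds $5/2$ at $z=4/5$. So it is at least $2+z/2$, and (8) is invariant.

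**Divergence.** Each $r_t$ is a real analytic function of $\theta_0$, and it is not identically zero. Indeed, take $\theta_0=0$ if $y\ne0$, and a small $\theta_0$ with $f\ne0$ if $y=0$. So for almost every $\theta_0$, no residual vanishes.

Suppose the residuals of such a trajectory are bounded. Then $z_t\to0$: if $b_t$ is bounded then $r_t\to0$, and otherwise $b_t\to\infty$. Now

$$r'=r\,(1+s^2+\gamma sy-2\gamma N),\qquad\gamma N\ge\gamma M/2\ge\eta\sqrt{1-z}.$$

Hence $|r_{t+1}|\ge2|r_t|$ for all large $t$, a contradiction. The residuals are therefore unbounded. It follows that $b_t\to\infty$ and $N_t\ge2b_t-|y|\to\infty$. ∎

## C Deep Networks

Write $W=W_1\cdots W_D$ and $G=X^\top R$. The gradient in layer $i$ is

$$\nabla_iL=(W_1\cdots W_{i-1})^\top G\,(W_{i+1}\cdots W_D)^\top .$$

### C.1 Proof of Theorem 4.1

The product of the layer gradients is $G(W^\top G)^{D-1}$. Hence

$$P(\nabla L)=XX^\top R\,(P^\top R)^{D-1}.$$

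Substitute $R=P-Y$. The part of highest degree in $P$ is $XX^\top P(P^\top P)^{D-1}$. This is nonzero for every nonzero $P$ with columns in the range of $X$, because $XX^\top$ is injective on that range. By compactness and homogeneity,

$$\|P(\nabla L)\|\ge c\,r^{2D-1}$$

whenever $r=\|R\|$ is large enough.

Put $A=1+\|\theta\|$ and $\chi=r/A^\nu\le r$. Suppose $r\ge b$ and $\chi\ge\chi_0$, where $\chi_0\ge b_0$ is a large constant. Then $\eta/(\sqrt2r)\le\gamma\le\eta/r$, so

$$\|P(-\gamma\nabla L)\|\ge c\,r^{D-1},\qquad\|\gamma\nabla L\|\le CA^{D-1},\qquad A'\le CA^{D-1}.$$

Expand $P(\theta-\gamma\nabla L)$ by multilinearity. Every term other than $P(-\gamma\nabla L)$ contains a factor from $\theta$. Its norm is therefore at most $CA^{1+(D-1)^2}=CA^{\nu(D-1)}$. The same bound covers $\|Y\|$, so

$$r'\ge r^{D-1}\big(c-C\chi^{-(D-1)}\big).$$

For large $\chi_0$, this gives $r'\ge2r\ge b'$ and $\chi'\ge c_2\chi^{D-1}\ge\chi$, where $c_2\in(0,1]$ does not depend on $\chi_0$. So both hypotheses persist.

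The quantity $\tilde\chi=c_2^{1/(D-2)}\chi$ satisfies $\tilde\chi'\ge\tilde\chi^{D-1}$. Enlarging $\chi_0$ so that $\tilde\chi\ge2$ initially, we obtain $r_t\ge2^{(D-1)^t}$.

Finally, $P(\theta)\ne0$ for almost every $\theta$. For such $\theta$, the residual $\|R(\tau\theta)\|$ has order $\tau^D$, and $D>\nu$. So the condition holds at $\tau\theta$ for all large $\tau$, and it holds on a nonempty open set. Both probability statements follow. ∎

### C.2 Proof of Theorem 4.2

As in Appendix A, assume $X$ is injective. Put $\ell_t=\log(b_t/b_0)$. Each AdaGrad-Norm step has length at most $\eta$, and

$$\sum_{j<t}\|\theta_{j+1}-\theta_j\|^2=\eta^2\sum_{j<t}\Big(1-\frac{b_j^2}{b_{j+1}^2}\Big)\le2\eta^2\ell_t .$$

Let $B_i=W_i^\top W_i-W_{i+1}W_{i+1}^\top$. Since $W_i^\top\nabla_iL=(\nabla_{i+1}L)W_{i+1}^\top$, the first-order change in $B_i$ vanishes. Hence $\|B_i'-B_i\|\le\|\theta'-\theta\|^2$.

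If all $B_i$ vanish, then the layers have equal norms and $WW^\top=(W_1W_1^\top)^D$. In that case $P=0$ forces $\theta=0$. By compactness and homogeneity, every $\theta$ therefore satisfies

$$\|\theta\|^2\le C\Big(\|P\|^{2/D}+\sum_i\|B_i\|\Big).$$

So at every time with $\|P\|\le\|Y\|$,

$$\|\theta_t\|^2\le C(1+\|\theta_0\|^2+\ell_t).$$

At every other time, $\langle\theta,\nabla L\rangle=D\langle R,P\rangle\ge0$, and so $\|\theta'\|^2\le\|\theta\|^2+\|\theta'-\theta\|^2$. Given any $t$, start from the last earlier time with $\|P\|\le\|Y\|$, or from time zero if there is none. Bound the first step by $\eta$ and sum over the remaining steps. This extends the displayed bound to all $t$.

The Hessian along step $t$ thus has norm at most $C(1+\|\theta_0\|^2+\ell_t)^D$. So (5) holds whenever $b_{t+1}\ge\bar b:=C(1+\|\theta_0\|)^{2D}\ge b_0$. If this first happens at $t=T$, then for $t\ge T$,

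$$b_{t+1}-b_t\le\frac{\|\nabla L(\theta_t)\|^2}{b_{t+1}}\le\frac2\eta\big(L(\theta_t)-L(\theta_{t+1})\big).$$

Hence $\sup_tb_t\le\bar b+2L(\theta_T)/\eta$. Because $b_T\le\bar b$, this is polynomially bounded in $\|\theta_0\|$. If no such $T$ exists, then $\sup_tb_t\le\bar b$. In both cases $\sup_t\ell_t\le C(1+\|\theta_0\|^2)$, and both assertions follow. ∎

## D Technical Lemmas

**Lemma D.1 (Moment Inequality).** *Let $0\le s<2$ and $\mu_0>0$. Suppose*

$$0\le\mu_1\le\mu_0,\qquad\mu_1^2\le\mu_0\mu_2,\qquad0\le\mu_1-\mu_3\le\mu_0-\mu_2 .$$

*Put $\nu_j=\mu_j-2s\mu_{j+1}+s^2\mu_{j+2}$ for $j=0,1$. Then*

$$(1-s^2/4)(\nu_0^2-\nu_1^2)\le\mu_0^2-\mu_1^2 .$$

*Proof.* If $\mu_1=\mu_0$, the hypotheses force all four $\mu_j$ to be equal, and both sides vanish. Also $\nu_0\ge(\mu_0-s\mu_1)^2/\mu_0\ge0$. We may therefore assume $\mu_1<\mu_0$ and $|\nu_1|<\nu_0$. Consider the positive numbers

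$$A_+=(2+s)(\nu_0+\nu_1)(\mu_0-\mu_1),\qquad A_-=(2-s)(\nu_0-\nu_1)(\mu_0+\mu_1).$$

Expanding gives

$$A_++A_-=4(\mu_0^2-\mu_1^2)+2s\Big[s(2\mu_1-s\mu_0)(\mu_1-\mu_3)-(4-s^2)\mu_1(\mu_0-\mu_2)\Big].$$

The bracket is nonpositive, because $s(2\mu_1-s\mu_0)\le s(2-s)\mu_1\le(4-s^2)\mu_1$. By the inequality of arithmetic and geometric means,

$$(4-s^2)(\nu_0^2-\nu_1^2)(\mu_0^2-\mu_1^2)=A_+A_-\le4(\mu_0^2-\mu_1^2)^2 .$$

Dividing by $4(\mu_0^2-\mu_1^2)$ proves the lemma. ∎

Part (a) of the next lemma is an unnormalized form of the Fuchs–van de Graaf inequalities [7].

**Lemma D.2 (Imbalance).** *In the notation of Appendix A:*

**(a)** *For all $U,V$, we have $N-h\le I\le\sqrt{N^2-h^2}$.*

**(b)** *If $s\le1/2$, then $I'\le I+s^2h$.*

*Proof.* Let $B=U^\top U-V^\top V$.

**(a)** The Powers–Størmer inequality [12] states that $\|A_1^{1/2}-A_2^{1/2}\|^2\le\|A_1-A_2\|_*$ for positive semidefinite $A_1,A_2$. Apply it to $A_1=U^\top U$ and $A_2=V^\top V$. By polar decomposition, $\operatorname{tr}(A_1^{1/2}A_2^{1/2})\le h$. Hence $2N-2h\le2I$.

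For the upper bound, pad $U$ and $V$ with zero rows so that they have the same shape. Choose an orthogonal $Q$ with $\langle QU,V\rangle=h$. Then $B$ is the symmetric part of $(QU-V)^\top(QU+V)$, so

$$2I\le\|QU-V\|\,\|QU+V\|=2\sqrt{N^2-h^2}.$$

**(b)** Expanding the update gives

$$B'=B-\gamma^2\big(U^\top G^\top GU-V^\top GG^\top V\big). \tag{9}$$

Since $\|\gamma G\|_2\le s<1$, we can write $B'=\tilde U^\top\tilde U-\tilde V^\top\tilde V$, where

$$\tilde U=(\mathrm{Id}-\gamma^2G^\top G)^{1/2}U,\qquad\tilde V=(\mathrm{Id}-\gamma^2GG^\top)^{1/2}V .$$

Let $\Pi_+$ and $\Pi_-$ project onto the nonnegative and negative spectral subspaces of $B'$. Then

$$2I'-2I\le\operatorname{tr}\big((\Pi_+-\Pi_-)(B'-B)\big)\le s^2\big(\|U\Pi_-\|^2+\|V\Pi_+\|^2\big)\le\frac{s^2}{1-s^2}\big(\|\tilde U\Pi_-\|^2+\|\tilde V\Pi_+\|^2\big).$$

The last sum in parentheses equals $\frac12(\|\tilde U\|^2+\|\tilde V\|^2)-I'$. By part (a), it is at most $\|\tilde V\tilde U^\top\|_*\le h$. Since $2(1-s^2)\ge1$, the claim follows. ∎

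**Fact D.3 ([1, Theorem 3.2]).** *Let $L$ be real analytic and let $(\theta_t)$ be bounded. Suppose there is $c>0$ such that, for all large $t$,*

$$L(\theta_t)-L(\theta_{t+1})\ge c\,\|\nabla L(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|,$$

*and $L(\theta_{t+1})=L(\theta_t)$ implies $\theta_{t+1}=\theta_t$. Then $(\theta_t)$ converges.*

**Fact D.4 (Strong Stable Manifold, [8, §5]).** *Let $z_*$ be a fixed point of a smooth map $\mathcal F$ of a finite-dimensional space, not necessarily invertible. Let $E^s$ be the spectral subspace of $D\mathcal F(z_*)$ for the eigenvalues of modulus less than one. There are constants $C$ and $\varrho<1$, and a local $C^1$ manifold through $z_*$ tangent to $E^s$, whose points satisfy $\|\mathcal F^t(z)-z_*\|\le C\varrho^t\|z-z_*\|$ for all $t\ge0$.*
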